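\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{prevproof}[2]{\begin{proof}[Proof of #1~\ref{#2}]}{\end{proof}}

\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\RP}{\mathsf{RP}}
\newcommand{\Ppoly}{\mathsf{P}/\mathrm{poly}}
\DeclareMathOperator{\poly}{poly}

\title{Amplified Hardness for Weighted-Range Mechanisms:\\
Many Players, Small Advantage, and Uniform Reductions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that two-player welfare maximization over a regular class of valuations is NP-hard to approximate within $1-1/\poly$. We prove that, unless $\NP=\RP$, no polynomial-time randomized maximal-in-weighted-range (MIWR) mechanism for $m$ items and $k\le m^{1/3-\delta}$ players has approximation ratio $(1+m^{-\gamma})/k$. Here $\delta>0$ is any constant and $\gamma>0$ depends on $\delta$. If the class contains the unit-demand valuation on two items, the result extends to $k\le m^{1/2-\delta}$. The previous theorem for these mechanisms, due to Dughmi, Fu, and Kleinberg, needed a constant number of players, a constant advantage over $1/k$, APX-hardness, and the assumption $\NP\not\subseteq\Ppoly$.

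Assuming $\NP\not\subseteq\Ppoly$, we also bound the advantage more sharply. When the class contains the two-item unit-demand valuation, the ratio $1/k+m^{-1/2+\delta}$ is impossible for every polynomially bounded $k$. For coverage valuations the exponent $1/2$ is optimal at every such $k\ge2$: a randomized maximal-in-range mechanism achieves $1/k+1/(36\sqrt m)$.
\end{abstract}

\section{Introduction}

How much can a VCG-based auction gain by sometimes refusing to sell? A \emph{maximal-in-range} (MIR) algorithm commits to a set of allocations before seeing the bids and then optimizes welfare exactly over that set. VCG payments make any such algorithm truthful~\cite{NR07}. Dobzinski and Dughmi~\cite{DD09} attached a weight to each allocation in the range, namely the probability that the allocation is carried out rather than cancelled. The resulting \emph{maximal-in-weighted-range} (MIWR) mechanisms are truthful in expectation. In multi-unit auctions they give an FPTAS, although efficient MIR mechanisms cannot beat $1/2$.

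In a combinatorial auction with $k$ players and $m$ distinct items, the benchmark is the ratio $1/k$ obtained by selling everything as one bundle. Dughmi, Fu, and Kleinberg~\cite{DFK09,BDF10} considered \emph{regular} valuation classes, which are defined by a few closure properties (Section~\ref{sec:classes}). Their main theorem says that if the two-player problem for such a class is APX-hard, then for constants $k$ and $\eps>0$ no polynomial-time randomized MIWR mechanism achieves $1/k+\eps$, unless $\NP\subseteq\Ppoly$.

That theorem gives no rate of decay in terms of $m$. For example, it is consistent with an MIWR mechanism that achieves $1/\log m$ for every $k$, or $1/2+1/\log m$ for two players. It also leaves open whether a constant hardness gap and a circuit lower bound are really needed. We address each of these points.

\subsection{Our contributions}

Call a valuation class \emph{strongly hard} if its two-player problem is NP-hard to approximate within $1-1/\pi(N)$ for some polynomial $\pi$ in the input length $N$. Every APX-hard class is strongly hard. Say that a class \emph{has unit demand} if it contains the valuation $\min\{1,|A|\}$ on two items. Coverage, submodular, XOS, and subadditive valuations all have unit demand. Throughout, valuations are given succinctly, running times are worst-case, and $k=k(m)\ge2$. A mechanism achieves a ratio if it does so for all sufficiently large $m$.

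\begin{theorem}\label{thm:sharp}
Let $\C$ be a regular, strongly hard class, let $\delta>0$, and let $k$ be polynomially bounded in $m$. Unless $\NP\subseteq\Ppoly$, no polynomial-time randomized MIWR mechanism for $\C$ achieves the ratio
\begin{enumerate}
\item[(a)] $\displaystyle \frac1k+m^{\delta}\sqrt{\frac{\min\{k,m^{1/3}\}}{m}}$, or
\item[(b)] $\displaystyle \frac1k+m^{-1/2+\delta}$, provided that $\C$ has unit demand.
\end{enumerate}
\end{theorem}

For constant $k$, part (a) replaces the constant $\eps$ of~\cite{DFK09} by $m^{-1/2+\delta}$ in every class covered there. For large $k$, both parts give polynomial hardness in $m$. With a somewhat larger advantage, the reduction can be made uniform.

\begin{theorem}\label{thm:uniform}
For every $\delta>0$ there is a $\gamma>0$ with the following property. Let $\C$ be regular and strongly hard. Suppose that $k\le m^{1/3-\delta}$, or that $\C$ has unit demand and $k\le m^{1/2-\delta}$. Unless $\NP=\RP$, no polynomial-time randomized MIWR mechanism for $\C$ achieves the ratio $(1+m^{-\gamma})/k$.
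\end{theorem}

Each of these two theorems implies the main theorem of~\cite{DFK09}. The uniform reduction also applies to randomized MIR mechanisms for budgeted additive valuations when $k\le m^{1/3-\delta}$ (Section~\ref{sec:budget}). Our last result is a matching mechanism.

\begin{theorem}\label{thm:upper}
For XOS valuations and all $k\ge2$ and $m\ge1$, a randomized MIR mechanism achieves the ratio $1/k+1/(36\sqrt m)$ in polynomial time, using value queries.
\end{theorem}

Explicit coverage valuations satisfy the hypotheses of both Theorem~\ref{thm:sharp}(b) and Theorem~\ref{thm:upper}. For them, assuming $\NP\not\subseteq\Ppoly$, the best advantage over $1/k$ therefore has exponent exactly $-1/2$ in $m$, for every polynomially bounded number of players. We do not know whether part (b) holds without unit demand, or whether Theorem~\ref{thm:sharp} follows from $\NP\ne\RP$ alone.

\subsection{Our techniques}\label{sec:techniques}

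As in~\cite{DFK09}, we run the mechanism on a hard instance placed alongside a random additive profile. The first obstacle is that the mechanism may prefer a worse allocation because it has a larger weight. In~\cite{DFK09} this is handled by an induction on $k$ together with a supremum over achievable ratios. We instead raise one player's value for one item. A convexity argument shows that, after a suitable increase, all nearly optimal members of the range have almost the same weight. The mechanism then acts as an accurate optimizer over an unweighted family of allocations.

The second obstacle is to find, without advice, items on which this family is flexible. We use two lemmas, both proved in Appendix~\ref{app:shatter}. A \emph{label} is a pair (item, player), and we regard an allocation as a set of labels with distinct items. Two allocations \emph{conflict} on an item if both allocate it, to different players. In the lemmas, $2\le k\le m$, $U\subseteq[m]$, and $\F$ is a nonempty family of allocations of $U$ that is closed under taking subsets.

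Call $Z\in\F$ \emph{$r$-rigid} if it has a subset $\sigma$ of at most $r$ labels such that every $Y\in\F$ containing $\sigma$ conflicts with $Z$ on fewer than $r$ items. The first lemma says that rigid allocations cannot predict a random one.

\begin{lemma}\label{lem:rigid}
Let $0<\eps\le1$, and let $n,r$ be positive integers with $\eps n\ge4$ and $(1+\eps/2)|U|\le kn$. A uniformly random total allocation of $U$ contains an $r$-rigid member of $\F$ of size $n$ with probability at most $m^{6r}\exp(-\eps^2n/128)$.
\end{lemma}

The second says that if $Y$ agrees with a random sample of $Z$, then sparse random mixtures of $Y$ and $Z$ nearly belong to $\F$.

\begin{lemma}\label{lem:mix}
Let $Z$ be an allocation of $U$ with $n\ge1$ labels, let $s,r$ be positive integers with $s$ dividing $r$, and let $\beta>0$. Draw a sequence $\sigma$ of $r$ independent uniform labels of $Z$. With probability at least $1-m^{3s}\exp(-2\beta^2r)$, the following holds for every $Y\in\F$ that contains at least $(1-\beta)r$ entries of $\sigma$.

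Let $K$ be the set of items on which $Y$ and $Z$ conflict, and let $p$ be an integer with $1\le p\le\min\{|K|/2,\ s|K|/(4n)\}$. Choose a uniformly random $p$-element subset of $K$. Give each of its items, by an independent fair coin, to its owner in $Y$ or its owner in $Z$. Then the least number of labels whose deletion turns this allocation into a member of $\F$ has expectation at most $2\beta s+2$.
\end{lemma}

The last obstacle is that different items are flexible between different pairs of players. Viewing the items as edges on the set of players, we route the hard instance along short edge-disjoint paths, with unit-demand valuations at the intermediate players. This step takes us from $m^{1/3}$ to $m^{1/2}$ players.

\subsection{History of these results}

Shattering was brought to the study of VCG-based mechanisms by Papadimitriou, Schapira, and Singer~\cite{PSS08}, and to auctions by Mossel, Papadimitriou, Schapira, and Singer~\cite{MPSS09}. The latter paper asks whether its assumption $\NP\not\subseteq\Ppoly$ can be relaxed. It obtains a uniform result for two-player mechanisms that allocate every item, over a superclass of the budgeted additive valuations. Theorems~\ref{thm:uniform} and~\ref{thm:budget} answer that question for mechanisms that may leave items unallocated.

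Buchfuhrer and Umans~\cite{BU09} handled up to $m^{1/2-\delta}$ players for deterministic MIR mechanisms and budgeted additive valuations, assuming $\NP\not\subseteq\Ppoly$. Their paper was merged with~\cite{DFK09,MPSS09} into~\cite{BDF10}. Daniely, Schapira, and Shahaf~\cite{DSS15} reached $m^{1/3-\delta}$ players by shattering with a fixed pair of players. Qiu and Weinberg~\cite{QW24} passed that barrier, for the communication complexity of MIR mechanisms with submodular valuations, by letting the players vary with the item, as we do. The results of~\cite{BU09,DSS15,QW24} do not treat weighted ranges.

Dobzinski and Vondr\'ak~\cite{DV12} go beyond VCG for specially constructed succinct submodular classes. They exclude the ratio $m^{-1/2+\delta}$ for deterministic truthful mechanisms unless $\NP=\RP$. For constant $k$, they exclude $k^{-\Omega(1)}$ for truthful-in-expectation mechanisms unless $\NP\subseteq\Ppoly$. The latter result cannot extend to all regular APX-hard classes, because coverage valuations admit a truthful-in-expectation $(1-1/e)$-approximation~\cite{DRY11}.

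Several of our tools are borrowed. The count in Lemma~\ref{lem:count} follows~\cite{BU09,DFK09}. The union bound in Lemma~\ref{lem:mix} is an Occam's razor argument~\cite{BEHW87}. Lemma~\ref{lem:cable} is the standard repeated removal of greedy spanners~\cite{ADD93,CLPR10}. The mechanism of Theorem~\ref{thm:upper} enlarges the range used by Dobzinski, Nisan, and Schapira~\cite{DNS10}.

\section{Preliminaries}

\subsection{Combinatorial Auctions}

Each player $i\in[k]$ has a monotone valuation $v_i:2^{[m]}\to\mathbb{R}_{\ge0}$ with $v_i(\emptyset)=0$. An allocation $S$ gives disjoint bundles $S_i$ to the players, and it is \emph{total} if it allocates every item. For a profile $v$ we write $v(S)=\sum_i v_i(S_i)$ for the welfare of $S$. As above, we identify $S$ with its set of labels, so an additive profile is an assignment of nonnegative values to labels. When $2\le k\le m$, there are at most $(mk+1)^r\le m^{3r}$ sets of at most $r$ labels.

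\subsection{Valuation Classes}\label{sec:classes}

\begin{definition}[\cite{DFK09}]
A class $\C$ of valuations is \emph{regular} if it contains the one-item valuation of value $1$ and is closed under multiplication by nonnegative scalars, renaming of items, and addition of valuations defined on disjoint sets of items.
\end{definition}

A regular class contains all additive valuations, and its members can be extended by worthless items.

A valuation is \emph{XOS} if it is a maximum of additive valuations. It is \emph{budgeted additive} if it is the minimum of an additive valuation and a constant. In an \emph{explicit coverage} valuation each item is a listed subset of a weighted universe, and a bundle is worth the weight of its union. Coverage valuations are XOS, form a regular class, and have unit demand. They are also strongly hard. Indeed, if two players each value a set of vertices by the number of edges it touches, the optimal welfare is the number of edges plus the size of a maximum cut (see~\cite{DRY11}).

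\subsection{MIR, MIWR, and Randomized MIWR}

\begin{definition}
A \emph{randomized MIWR} algorithm $\A$ reads a random bit sequence $\omega$, its \emph{seed}. For each $k,m,\omega$ there is a \emph{range} $\D$ of pairs $(w,S)$, where $S$ is an allocation and $w\in[0,1]$ is its weight. Given $\omega$ and a profile $v$, the algorithm selects a pair in $\D$ maximizing $w\,v(S)$, which we call its \emph{answer} to $v$. Using separate coins, it outputs $S$ with probability $w$ and the empty allocation otherwise. It is \emph{randomized MIR} if all weights are $1$.
\end{definition}

The algorithm has ratio $\rho$ if on every profile its expected welfare is at least $\rho$ times the optimum. We may discard pairs that are never selected with $w\,v(S)>0$. Each allocation then has at most one weight, so $\D$ is finite.

Our reduction makes several queries with the same seed and never needs to know a weight. To see the allocation in an answer, it repeats the query $m^2$ times with fresh cancellation coins. Every answer we rely on has weight at least $1/(2k)\ge1/(2m)$, so this fails with probability at most $\exp(-m/2)$.

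\subsection{Complexity and Technical Assumptions}

Valuations are given by descriptions from which their rational values can be computed in polynomial time. We assume that descriptions for the combinations allowed by regularity, with rational scalars, can be produced in polynomial time. The length of an input is at least its number of items. The time bound on $\A$ holds for every seed.

Formally, $\C$ is strongly hard if SAT reduces in polynomial time to distinguishing $\OPT\ge\theta$ from $\OPT<(1-1/\pi(N))\theta$, given a two-player instance of length $N$ and a threshold $\theta$. A randomized polynomial-time algorithm that finds $(1-1/\pi(N))$-approximate allocations then gives $\NP=\RP$. If that algorithm uses polynomial advice, Adleman's argument~\cite{Adl78} gives $\NP\subseteq\Ppoly$.

\section{Amplified Hardness for Strongly Hard Valuations}\label{sec:main}

Theorems~\ref{thm:sharp} and~\ref{thm:uniform} both follow from one reduction, which turns a mechanism into an approximation scheme for two players.

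\begin{theorem}\label{thm:reduction}
Fix a regular class $\C$, a polynomial-time randomized MIWR algorithm $\A$ for $\C$, and positive integers $c,h$. Assume that $h=1$ or that $\C$ has unit demand. Suppose that for every large integer $B$, with $m=B^c$, there are $2\le k\le m$ and $\alpha>0$ such that $\A$ has ratio $1/k+2\alpha$ on $k$ players and $m$ items, and
\begin{equation}\label{eq:room}
\min\{\alpha m,\ \alpha^2km\}\ge B^{110}Q,\qquad\text{where } Q=\lceil k^{1+1/h}\rceil .
\end{equation}
Then there is a randomized $\poly(B)$-time algorithm, with advice depending only on $B$, that finds a $(1-1/B)$-approximate allocation for any two-player instance of length at most $B$, with probability at least $2/3$. If $\alpha k\ge2B^{-3}$ for all large $B$, no advice is needed.
\end{theorem}

Section~\ref{sec:anchor} controls the weights and splits the proof into two cases. Section~\ref{sec:embed} shows how to embed a two-player instance among many players. Sections~\ref{sec:case1} and~\ref{sec:case2} handle the two cases, and Section~\ref{sec:finish} derives the main results.

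We take $B$ large in terms of $c$ and $h$, so that $\ln m=c\ln B$ is much smaller than $B$. Note that $1/m\le\alpha\le1$. We use the following parameters, whose exponents are not optimized:
\begin{gather*}
\ell=2h-1,\qquad \eps=B^{-3},\qquad \beta=B^{-11},\qquad \eta=B^{-19},\\
p=B^3Q,\quad s=B^{11}Q,\quad r=B^{34}Q,\quad n=B^{41}Q,\quad \Lambda=B^{60}Q,\quad \Delta=B^{64}Q .
\end{gather*}

\subsection{Perfect Valuations and Anchors}\label{sec:anchor}

A total allocation $z$ of $[m]$ defines an additive profile with welfare $z(S)=|z\cap S|$ and optimum $m$. Following~\cite{DFK09}, we call such a profile \emph{perfect}. Say that $z$ is \emph{good} for a seed with range $\D$ if
\[
\max_{(w,S)\in\D}w\,z(S)\ge(1/k+\alpha)m .
\]
Over a random seed, this maximum has mean at least $(1/k+2\alpha)m$, and it never exceeds $m$. So a uniformly random $z$ is good for a random seed with probability at least $\alpha$. Call a seed \emph{good} if at least an $\alpha/2$ fraction of all $z$ are good for it. A random seed is good with probability at least $\alpha/2$.

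An \emph{anchor} consists of a label and an integer $M\in[m]$. The \emph{anchored profile} $x$ is obtained from $z$ by adding $M$ to the value of that label. There are at most $m^3$ anchors.

\begin{lemma}\label{lem:anchor}
If $z$ is good for a seed with range $\D$, then some anchor has the following properties. Let $(W,S^*)$ be the answer to the anchored profile $x$, and let $\Phi=W\,x(S^*)$.
\begin{enumerate}
\item[(a)] $W\,z(S^*)\ge(1/k+\alpha/2)m$.
\item[(b)] Call $(w,S)\in\D$ \emph{competitive} if $w\,x(S)\ge\Phi-(w+W)\Delta$. Every competitive pair has weight at least $1/(2k)$, and the ratio of the weights of any two competitive pairs is at least $1-6\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the convex function $G(\theta)=\max_{(w,S)\in\D}w\,(z(S)+\theta)$. Let $L=\Delta/\eta$, and let $\rho_q$ be the slope of the chord of $G$ over $[qL,(q+1)L]$. Every $\rho_q$ is at most $1$. A maximizer at $\theta=0$ has weight at least $G(0)/m\ge1/k$, so $\rho_0\ge1/k$. Put $I=\lceil2\eta^{-1}\ln m\rceil$. Since $(1+\eta)^I\ge m\ge k$, some $q\in[I]$ satisfies $\rho_q\le(1+\eta)\rho_{q-1}$. Set $M=qL$. By \eqref{eq:room}, $M\le B^{103}Q\le\alpha m/2$.

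Let $(w^\circ,S^\circ)$ attain $G(M)$. Then $w^\circ z(S^\circ)\ge G(0)-M>0$, so $S^\circ$ is nonempty. Use any one of its labels for the anchor. We have $x(S)\le z(S)+M$ for every $S$, with equality at $S^\circ$. Hence $\Phi=G(M)$, and $W z(S^*)\ge\Phi-M\ge G(0)-\alpha m/2$. This proves (a), and in particular $W\ge1/k$.

Suppose that $(w,S)\in\D$ satisfies $w\,x(S)\ge\Phi-\xi$. Then $w(z(S)+M)\ge G(M)-\xi$, so $G(M\pm L)\ge G(M)-\xi\pm wL$. It follows that
\[
\rho_{q-1}-\xi/L\le w\le\rho_q+\xi/L .
\]
Taking $\xi=0$ gives $\rho_{q-1}\le W\le\rho_q$. Taking $\xi=(w+W)\Delta$ then shows that every competitive pair has $|w-W|\le\eta W+\eta(w+W)$, that is,
\[
\frac{1-2\eta}{1+\eta}\le\frac wW\le\frac{1+2\eta}{1-\eta}.
\]
Both assertions of (b) follow.
\end{proof}

For each seed and each $z$ that is good for it, fix one such anchor. Call a good $z$ \emph{tight} if $z(S^*)<(1+\eps)m/k$, and \emph{loose} otherwise. If $z$ is tight, part (a) and $W\le1$ give
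\begin{equation}\label{eq:tight}
W\ge1-\eps\qquad\text{and}\qquad\alpha k<2\eps .
\end{equation}
At least one of the following holds.
\begin{description}
\item[Case 1.] For some good seed, at least an $\alpha/4$ fraction of all $z$ are tight.
\item[Case 2.] For every good seed, at least an $\alpha/4$ fraction of all $z$ are loose.
\end{description}
Only Case 1 will require advice, and by \eqref{eq:tight} it cannot occur when $\alpha k\ge2B^{-3}$. In general, one more bit of advice says which case holds.

\subsection{Embedding a Two-Player Instance}\label{sec:embed}

Suppose that each item of a set $R$ is associated with two distinct players. We view $R$ as the edge set of a multigraph on $[k]$. A \emph{cable} is a collection of $B^2$ edge-disjoint simple paths that join the same two distinct players and have a common length, at most $\ell$. The next lemma is proved in Appendix~\ref{app:cable}.

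\begin{lemma}\label{lem:cable}
Every loopless multigraph on $[k]$ with more than $2\ell B^2Q$ edges contains a cable, and one can be found in polynomial time.
\end{lemma}

Let $(v_1,v_2)$ be the given instance, on an item set $[t]$ with $t\le B$. Unless both valuations vanish, we can scale them so that $v_1([t])+v_2([t])=1$. Then $1/2\le\OPT\le1$. For the analysis, fix an optimal allocation that is total.

Given distinct paths $P_1,\dots,P_t$ of a cable joining players $i_1$ and $i_2$, define a profile $f$ on their edges as follows.
\begin{itemize}
\item Player $i_1$ has valuation $v_1$, where the edge of $P_j$ incident to $i_1$ plays the role of item $j$. Player $i_2$ has $v_2$ in the same way.
\item Each internal vertex of each $P_j$ has a unit-demand valuation on its two edges in $P_j$. A player lying on several paths has the sum of these valuations.
\end{itemize}
The paths are edge-disjoint, so all these valuations are in $\C$. When $h=1$ there are no internal vertices, and unit demand is not used. Let $T\le t(\ell-1)$ be the number of unit-demand terms. Every allocation has welfare at most $T+1\le\ell B$ under $f$.

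Define $X^*$ by giving each edge of $P_j$ to the endpoint that is nearer, along $P_j$, to the optimal owner of item $j$. This satisfies every unit-demand term, so $f(X^*)=T+\OPT$.

\begin{claim}\label{clm:decode}
From any $S$ with $f(S)\ge T+\OPT-1/(2B)$ we can compute a $(1-1/B)$-approximate allocation for $(v_1,v_2)$.
\end{claim}

\begin{proof}
We have $f(S)>T$, whereas one unsatisfied unit-demand term would give $f(S)\le(T-1)+1$. So every internal vertex of $P_j$ holds an edge of $P_j$. At most one edge of $P_j$ is left for $i_1$ and $i_2$. Their bundles therefore correspond to disjoint subsets of $[t]$, of total value $f(S)-T\ge(1-1/B)\OPT$.
\end{proof}

\subsection{Case 1: Weights Close to One}\label{sec:case1}

A family $\F$ of allocations, closed under subsets, \emph{shatters} a set $R$ if each item of $R$ can be associated with two distinct players so that all $2^{|R|}$ resulting allocations of $R$ belong to $\F$. We need a quantitative shattering bound, proved in Appendix~\ref{app:shatter}.

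\begin{lemma}\label{lem:shatter}
Let $\alpha k\le1$ and $\alpha m\ge4$. Suppose that with probability at least $\alpha/4$, a uniformly random total allocation of $[m]$ shares at least $(1/k+\alpha/2)m$ labels with some member of $\F$. Then $\F$ shatters a set of size at least
\[
\frac{\alpha^2km/128-\ln(4/\alpha)}{3\ln m}.
\]
\end{lemma}

Fix a seed as in Case 1. Let $\F$ consist of all subsets of the allocations that have weight at least $1-\eps$ in its range. By \eqref{eq:tight} and Lemma~\ref{lem:anchor}(a), Lemma~\ref{lem:shatter} applies. By \eqref{eq:room}, the shattered set has more than $2\ell B^2Q$ items, so it contains a cable. The advice consists of $k$, this cable, and the polynomially long prefix of the seed that $\A$ can read on our query.

Build $f$ from any $t$ paths of the cable, and let $(w,S)$ be the answer to $f$. Since $X^*\in\F$,
\[
f(S)\ge w f(S)\ge(1-\eps)(T+\OPT)\ge T+\OPT-\eps\ell B\ge T+\OPT-\frac1{2B}.
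\]
Also $f(S)\le T+1\le2(T+\OPT)$, so $w\ge(1-\eps)/2\ge1/(2k)$ and we can observe $S$. Claim~\ref{clm:decode} finishes this case.

\subsection{Case 2: A Reduction Without Advice}\label{sec:case2}

We describe one trial. It guesses $k\in[m]$, draws a seed and a perfect profile $z$, and guesses an anchor uniformly at random. It then makes three queries, and it is abandoned if some step cannot be carried out. For the analysis, assume that $k$ is correct, the seed is good, $z$ is loose, and the anchor is the one fixed in Section~\ref{sec:anchor}.

\paragraph{The first query: choosing a block of items.}
Query $x$ to obtain $S^*$. List the items on which $S^*$ agrees with $z$ in increasing order, and cut the list into $\lfloor z(S^*)/n\rfloor$ runs of $n$ items, ignoring the remainder. These runs span disjoint intervals of $[m]$. Discard the interval containing the anchor's item, if there is one. Since $z(S^*)\ge\alpha m/2\ge8n/\eps$, at least $z(S^*)/n-2\ge(1-\eps/4)z(S^*)/n$ intervals remain. Let $U$ be the shortest. Because $z$ is loose,
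\begin{equation}\label{eq:block}
|U|\le\frac{kn}{(1-\eps/4)(1+\eps)}\le\frac{kn}{1+\eps/2}.
\end{equation}
Let $Z$ be the set of $n$ labels of $z\cap S^*$ whose items lie in $U$.

Obtain $y$ from $x$ by making the items of $U$ worthless, and let $\Psi=\max_{(w,S)\in\D}w\,y(S)$. For $0\le\lambda\le\Delta$, define
\[
\D(\lambda)=\{(w,S)\in\D:\ w\,(y(S)+\lambda)\ge\Psi\}.
\]
Let $\F(\lambda)$ be the family of allocations of $U$ contained in some $S$ with $(w,S)\in\D(\lambda)$.

We have $W(y(S^*)+n)=\Phi\ge\Psi$. Thus $Z\in\F(n)$, and $\Psi\ge Wy(S^*)\ge\Phi-W\Delta$. Every $(w,S)\in\D(\Delta)$ is therefore competitive, because $w\,x(S)\ge w\,y(S)\ge\Psi-w\Delta$. This lets us optimize over the families $\F(\lambda)$.

\begin{claim}\label{clm:oracle}
Let $0\le\lambda,\lambda'\le\Delta$, and let $g$ be a profile from $\C$ on the items $U$ whose welfare never exceeds $\lambda'$. The answer $(w,S)$ to $y+g$ lies in $\D(\lambda')$, and
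\[
g(S)\ge g(X)-\lambda-6\eta\lambda'\qquad\text{for every }X\in\F(\lambda).
\]
\end{claim}

\begin{proof}
The query is allowed because $y$ and $g$ use disjoint items. Optimality gives $w(y(S)+g(S))\ge\Psi$, so $(w,S)\in\D(\lambda')$. Let $X\subseteq S'$ with $(w',S')\in\D(\lambda)$. Using $w\,y(S)\le\Psi$, optimality, and monotonicity,
\[
w\,g(S)\ge w(y(S)+g(S))-\Psi\ge w'(y(S')+g(X))-\Psi\ge w'(g(X)-\lambda).
\]
If $g(X)<\lambda$ there is nothing to prove. Otherwise, both pairs are competitive, so $w'/w\ge1-6\eta$ and the bound follows.
\end{proof}

Next we show that $Z$ is unlikely to be rigid. Fix the seed, any anchor, and any interval $U$ that avoids the anchor's item and satisfies \eqref{eq:block}. Then $\F(n)$ is determined by the restriction of $z$ to $[m]\setminus U$, so it is independent of the restriction of $z$ to $U$. By Lemma~\ref{lem:rigid}, a uniformly random $z$ contains an $r$-rigid member of $\F(n)$ of size $n$ with probability at most
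\[
\exp\bigl(6B^{34}Q\ln m-B^{35}Q/128\bigr)\le\exp(-B).
\]
There are at most $m^5$ choices of anchor and interval. So for every good seed, with probability at least $\alpha/4-m^5\exp(-B)\ge\alpha/8$, the profile $z$ is loose and this event occurs for none of the choices. Assume that $z$ is of this kind. Then $Z$ is not $r$-rigid in $\F(n)$.

\paragraph{The second query: finding conflicts.}
Draw a sequence $\sigma$ of $r$ independent uniform labels of $Z$. For an allocation $X$, let $\mathrm{hit}(X)$ be the number of entries of $\sigma$ that it contains. Let $\mathrm{con}(X)$ be the number of items on which it conflicts with $Z$. Both counts are sums over the labels of $X$, so
\[
g(X)=\Lambda\left(\frac{\mathrm{hit}(X)}r+\beta\,\frac{\mathrm{con}(X)}n\right)
\]
is the welfare of an additive profile on $U$. It never exceeds $2\Lambda$. Query $y+g$, and let $Y$ be the restriction of the resulting allocation to $U$.

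Since $Z$ is not rigid, some $X\in\F(n)$ contains all of $\sigma$ and has $\mathrm{con}(X)\ge r$. For this allocation, $g(X)\ge\Lambda(1+\beta r/n)=\Lambda(1+B^{-18})$. Claim~\ref{clm:oracle} gives $Y\in\F(2\Lambda)$ and
\[
g(Y)\ge\Lambda(1+B^{-18})-n-12\eta\Lambda\ge\Lambda(1+B^{-18}/2).
\]
As $\mathrm{hit}(Y)\le r$ and $\mathrm{con}(Y)\le n$, we conclude that
\[
\mathrm{con}(Y)\ge r/2\qquad\text{and}\qquad\mathrm{hit}(Y)\ge(1-\beta)r .
\]

Both $Z$ and $\F(2\Lambda)$ were determined before $\sigma$ was drawn. The conclusion of Lemma~\ref{lem:mix} therefore holds for them except with probability $\exp(3B^{11}Q\ln m-2B^{12}Q)\le\exp(-B)$. Assume that it holds. Let $K$ be the set of items on which $Y$ and $Z$ conflict. Our value of $p$ is admissible in that lemma, since $|K|/2\ge r/4\ge p$ and $s|K|/(4n)\ge B^4Q/8\ge p$.

\paragraph{Choosing the paths.}
Draw a uniformly random $p$-element subset $R$ of $K$. Regard each item of $R$ as an edge between its owners in $Y$ and in $Z$. Using Lemma~\ref{lem:cable}, remove cables one at a time until at most $p/2$ edges remain. This yields at least $p/(2\ell B^2)=BQ/(2\ell)$ edge-disjoint cables. Choose one uniformly at random, and split it in a fixed way into $B$ groups of $B$ paths. For each $j\in[t]$, choose $P_j$ uniformly and independently from the $j$th group. These paths define $f$ and $X^*$.

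\begin{claim}\label{clm:paths}
With probability at least $1/2$, we have $X^*\in\F(2\Lambda)$.
\end{claim}

\begin{proof}
For the analysis only, form an allocation $H$ by giving each edge of $R$ to a uniformly random endpoint. These choices are independent of each other and of the choice of cable. By Lemma~\ref{lem:mix}, deleting an expected number of at most $2\beta s+2\le4Q$ labels turns $H$ into a member of $\F(2\Lambda)$. Each deletion affects at most one cable. So the restriction of $H$ to the chosen cable lies in $\F(2\Lambda)$, except with probability at most $8\ell/B$.

For $j\in[t]$, call a path in the $j$th group \emph{correct} if $H$ gives each of its edges to the endpoint nearer to the optimal owner of item $j$. Given $R$ and the cable, the paths are correct independently. They have equal length, so they are correct with the same probability, which is at least $2^{-\ell}$. Thus each of the first $t$ groups contains a correct path, except with probability at most $B(1-2^{-\ell})^B$.

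In each of these groups, choose uniformly among the correct paths, or among all paths if none is correct. Given $R$ and the cable, these choices are independent and, by symmetry, uniform. They therefore have the same distribution as $P_1,\dots,P_t$, and we may take them to be these paths. Outside the two exceptional events, $X^*$ is contained in the restriction of $H$ to the cable, and so belongs to $\F(2\Lambda)$.
\end{proof}

\paragraph{The third query: solving the instance.}
Query $y+B^2\Lambda f$, and let $S$ be the resulting allocation. The added profile has welfare at most $\ell B^3\Lambda\le\Delta$. If $X^*\in\F(2\Lambda)$, then Claim~\ref{clm:oracle} gives
\[
f(S)\ge T+\OPT-\frac{2\Lambda+6\eta\Delta}{B^2\Lambda}\ge T+\OPT-\frac1{2B},
\]
and Claim~\ref{clm:decode} yields the required allocation.

It remains to collect the probabilities. The guess of $k$ is right with probability $1/m$. The seed is good with probability at least $\alpha/2$, and $z$ is then suitable with probability at least $\alpha/8$. The anchor is right with probability at least $m^{-3}$. Given all this, the remaining steps, including the observation of the three answers, succeed with probability at least $1/3$. A trial therefore succeeds with probability at least $\alpha^2/(48m^4)\ge m^{-7}$. We run $2m^7$ independent trials and return the best feasible allocation found. This proves Theorem~\ref{thm:reduction}.

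\subsection{Main Result}\label{sec:finish}

In both proofs, let $c=\lceil330/\delta\rceil$, so that $m^{\delta/3}\ge B^{110}$. For the statements about arbitrary regular classes, take $h=1$, so that $Q=k^2$. For those that assume unit demand, take $h=\lceil1/\delta\rceil$, so that $Q\le2km^{\delta/2}$ whenever $k\le\sqrt m$. By strong hardness, it suffices to check the hypotheses of Theorem~\ref{thm:reduction}, and then take $B$ to be a large enough polynomial in the length of the SAT formula.

\begin{prevproof}{Theorem}{thm:sharp}
Let $k_0=\lfloor m^{1/3}\rfloor$ in part (a) and $k_0=\lfloor m^{1/2}\rfloor$ in part (b). If $k>k_0$, give the zero valuation to all but $k_0$ players and ignore their bundles, adding the original value of $k$ to the advice. The result is a randomized MIWR algorithm for $k_0$ players with the same ratio. For large $m$, the second term of that ratio is at least $2/k_0$. So in all cases we may assume that $k\le k_0$ and that the ratio is at least $1/k+2\alpha$, where
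\[
\alpha=\tfrac14m^\delta\sqrt{k/m}\quad\text{in (a)},\qquad
\alpha=\tfrac14m^{\delta-1/2}\quad\text{in (b)}.
\]
In (a), $k^3\le m$ gives $\alpha m\ge m^\delta k^2/4$, and $\alpha^2km=m^{2\delta}k^2/16$. In (b), $k^2\le m$ gives $\alpha m\ge m^\delta k/4$, and $\alpha^2km=m^{2\delta}k/16$. In each part, both quantities exceed $m^{\delta/3}Q$ for large $m$. Hence \eqref{eq:room} holds, and $\NP\subseteq\Ppoly$.
\end{prevproof}

\begin{prevproof}{Theorem}{thm:uniform}
Let $\gamma=1/c$. At $m=B^c$ the assumed ratio is $1/k+2\alpha$ with $\alpha=1/(2Bk)$. Under either bound on $k$, we have $m/k\ge m^\delta Q\ge B^{330}Q$ for large $m$. Thus
\[
\min\{\alpha m,\ \alpha^2km\}=\frac{m}{4B^2k}\ge B^{110}Q .
\]
Moreover $\alpha k\ge2B^{-3}$. The reduction needs no advice, and $\NP=\RP$.
\end{prevproof}

\section{Hardness Result for Budgeted Additive Valuations}\label{sec:budget}

Budgeted additive valuations do not form a regular class. When all weights equal $1$, however, the uniform reduction does not need closure under disjoint sums.

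\begin{theorem}\label{thm:budget}
For every $\delta>0$ there is a $\gamma>0$ such that, unless $\NP=\RP$, no polynomial-time randomized MIR mechanism for $k\le m^{1/3-\delta}$ budgeted additive players achieves the ratio $(1+m^{-\gamma})/k$.
\end{theorem}

\begin{proof}
Use the parameters from the proof of Theorem~\ref{thm:uniform} with $h=1$, so that Case 2 holds. The first two queries are additive, hence budgeted additive, and the analysis through Claim~\ref{clm:paths} is unchanged. Each $P_j$ is a single item, so $f$ is a renamed copy of the two-player instance. As the third query, submit $f$ alone. If $X^*\in\F(2\Lambda)$, some allocation in the range contains $X^*$, and the answer is exactly optimal.

Repeating trials therefore solves the two-player problem exactly in randomized polynomial time. This problem encodes \textsc{Partition}: give both players the input numbers as item values and half their sum as a budget. The welfare can equal the sum precisely when an equal partition exists.
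\end{proof}

\section{A Matching Mechanism for XOS Valuations}

\begin{prevproof}{Theorem}{thm:upper}
Put each item into one of $k$ bundles, uniformly and independently. The range consists of three kinds of allocations: those giving all items to one player, those giving each player at most one item, and those matching the $k$ bundles to the $k$ players. Bipartite matching optimizes over this range in polynomial time.

Scale the optimum to $1$, let $(O_1,\dots,O_k)$ be optimal, and put $V_i=v_i(O_i)$. By the XOS property there are numbers $a_j\ge0$ with $\sum_{j\in O_i}a_j=V_i$ and $v_i(A)\ge\sum_{j\in A\cap O_i}a_j$ for all $A$. Call the last sum the \emph{credit} of player $i$ for $A$.

Suppose first that $k\ge4\sqrt m$. Here we use the argument of~\cite{DNS10}. Fewer than $\sqrt m$ players have $|O_i|>\sqrt m$. If they hold half the optimum, one of them values the grand bundle at $1/(2\sqrt m)$ or more. Otherwise, giving each remaining player the item of $O_i$ with the largest $a_j$ yields at least $1/(2\sqrt m)$. In either case the welfare is at least $1/k+1/(4\sqrt m)$.

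Now let $k<4\sqrt m$. If some $V_i\ge3/(2k)$, the grand bundle yields at least $1/k+1/(8\sqrt m)$. Assume otherwise. Call player $i$ \emph{small} if $|O_i|\le\mu=\lfloor3m/k\rfloor$. Fewer than $k/3$ players are not small, so the small players hold more than half the optimum, and $\mu\ge1$. Split the players into pairs. If $k$ is odd, leave out a player contributing least to the small players' total. The paired small players then hold at least $1/3$.

Start by giving bundle $i$ to player $i$, for an expected total credit of $1/k$. Then exchange the two bundles within a pair whenever this increases its credit. For a pair $\{i,i'\}$, the exchange changes the credit by
\[
\Gamma=\sum_{j\in O_i\cup O_{i'}}a_j\xi_j ,
\]
where the $\xi_j$ are independent, equal $1$ and $-1$ with probability $1/k$ each, and otherwise equal $0$. By symmetry, the expected gain is $\E|\Gamma|/2$.

Suppose that $i$ is small. By Jensen's inequality, dropping the terms from $O_{i'}$ cannot increase $\E|\Gamma|$. Pad the remaining coefficients with zeros to length $\mu$. The expected absolute value is a symmetric convex function of these coefficients, so replacing each by $V_i/\mu$ cannot increase it either.

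Let $\Xi$ be a sum of $\mu$ independent copies of $\xi_j$. Then $\E\,\Xi^2=b$, where $b=2\mu/k$, and $\E\,\Xi^4\le b+3b^2$. H\"older's inequality gives $\E|\Xi|\ge(\E\,\Xi^2)^{3/2}/(\E\,\Xi^4)^{1/2}\ge b/\sqrt{1+3b}$. Hence
\[
\E|\Gamma|\ge\frac{V_i}{\mu}\cdot\frac{b}{\sqrt{1+3b}}
=\frac{2V_i}{\sqrt{k^2+6\mu k}}\ge\frac{2V_i}{\sqrt{34m}}\ge\frac{V_i}{3\sqrt m}.
\]
A pair has at most two small members, so its expected gain is at least $1/(12\sqrt m)$ times their total value. Summing over the pairs gives a gain of at least $1/(36\sqrt m)$.
\end{prevproof}

\appendix

\section{Shattering Results}\label{app:shatter}

We begin with the counting argument of~\cite{BU09,DFK09}, in a form whose constants do not depend on $k$.

\begin{lemma}\label{lem:count}
Let $0<\eps\le1$, and let $\nu$ be a real number with $\eps\nu\ge4$ and $(1+\eps/2)|U|\le k\nu$. Let $\mathcal G$ be a family of allocations of $U$. Suppose that for each $J\subseteq U$, at most $P$ total allocations of $J$ are contained in members of $\mathcal G$. Then a uniformly random total allocation $z$ of $U$ shares at least $\nu$ labels with some member of $\mathcal G$ with probability at most $P\exp(-\eps^2\nu/128)$.
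\end{lemma}

\begin{proof}
Let $d=\lfloor\eps\nu/4\rfloor\ge\eps\nu/8$. Count the $d$-element sets $J$ for which the restriction of $z$ to $J$ is contained in a member of $\mathcal G$. The expected count is at most $Pk^{-d}|U|^d/d!$. On the event in question, the count is at least $\binom{\lceil\nu\rceil}{d}\ge(\nu-d)^d/d!$. Also,
\[
\frac{k(\nu-d)}{|U|}\ge(1-\eps/4)(1+\eps/2)\ge1+\eps/8\ge\exp(\eps/16).
\]
By Markov's inequality, the probability is at most $P\exp(-\eps d/16)\le P\exp(-\eps^2\nu/128)$.
\end{proof}

\begin{prevproof}{Lemma}{lem:shatter}
We use the multivalued Sauer--Shelah lemma, which goes back to Natarajan~\cite{Nat89}, in the form given by the two-value case of~\cite[Theorem~1.5]{DSS15}. It states that a family of functions from $J$ to $[k]$ whose restrictions shatter no set of more than $D$ items has at most $\sum_{i\le D}\binom{|J|}{i}\binom k2^i$ members. For $|J|,k\le m$, this is at most $m^{3D}$.

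Let $D$ be the largest size of a set shattered by $\F$. Apply Lemma~\ref{lem:count} with $U=[m]$, $P=m^{3D}$, $\eps=\alpha k$, and $\nu=(1/k+\alpha/2)m$. It gives $\alpha/4\le m^{3D}\exp(-\alpha^2km/128)$. Taking logarithms proves the lemma.
\end{prevproof}

\begin{prevproof}{Lemma}{lem:rigid}
Fix a set $\sigma$ of at most $r$ labels, and let $\mathcal G_\sigma$ be the family of members of $\F$ whose rigidity is witnessed by $\sigma$. All of them contain $\sigma$, so any two conflict on fewer than $r$ items. Hence, for each $J$, the total allocations of $J$ contained in members of $\mathcal G_\sigma$ differ pairwise on fewer than $r$ items. Once one of them is fixed, each of them is specified by fewer than $r$ labels, so there are at most $m^{3r}$. Apply Lemma~\ref{lem:count} to $\mathcal G_\sigma$ with $\nu=n$, and sum over the at most $m^{3r}$ choices of $\sigma$.
\end{prevproof}

\begin{prevproof}{Lemma}{lem:mix}
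Let $X\in\F$ have at most $s$ labels. For a sequence $\tau\in Z^s$, let $d_X(\tau)$ be the least number of entries to delete from $\tau$ so that the remaining labels, together with $X$, form a member of $\F$. This is well defined because $X\in\F$. Since $\F$ is closed under subsets, changing one entry of $\tau$ changes $d_X(\tau)$ by at most $1$.

Cut $\sigma$ into blocks $\tau_1,\dots,\tau_{r/s}$ of length $s$. McDiarmid's inequality~\cite{McD89} states that a function of $r$ independent variables, each of which can change it by at most $1$, falls $\beta r$ or more below its mean with probability at most $\exp(-2\beta^2r)$. By a union bound over $X$, with the probability stated in the lemma we have
\begin{equation}\label{eq:occam}
\frac rs\,\E_\tau\,d_X(\tau)\le\sum_{i=1}^{r/s}d_X(\tau_i)+\beta r
\qquad\text{for all $X\in\F$ with $|X|\le s$},
\end{equation}
where $\tau$ is uniform on $Z^s$. Fix such a $\sigma$, and let $Y$ be as in the lemma. If $X\subseteq Y$, deleting the entries of $\sigma$ that lie outside $Y$ shows that $\sum_i d_X(\tau_i)\le\beta r$. So \eqref{eq:occam} gives
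\begin{equation}\label{eq:fresh}
\E_\tau\,d_X(\tau)\le2\beta s\qquad\text{for all $X\subseteq Y$ with $|X|\le s$}.
\end{equation}

Now consider the random mixture. Let $R_Y$ and $R_Z$ be the sets of items allocated according to $Y$ and $Z$, respectively. Condition on $R_Y$, and let $X$ be the restriction of $Y$ to $R_Y$. Then $|X|\le p\le s$, and $R_Z$ is a uniformly random subset of $K\setminus R_Y$ of size $p-|R_Y|$.

We can generate $R_Z$ from an infinite sequence of independent uniform labels of $Z$, by keeping the first $p-|R_Y|$ distinct items that lie in $K\setminus R_Y$. Let $\tau$ consist of the first $s$ draws. Until $R_Z$ is complete, each draw adds an item with conditional probability at least $(|K|-p)/n\ge|K|/(2n)$. Since $s|K|/(2n)\ge2p$, the Chernoff bound shows that $R_Z$ is complete within $s$ draws except with probability $\exp(-p/4)$.

When $R_Z$ is complete within $s$ draws, all labels of $Z$ on $R_Z$ occur in $\tau$. Deleting at most $d_X(\tau)$ of them then puts the mixture in $\F$. Otherwise we delete all $p$ labels. By \eqref{eq:fresh}, the expected number of deletions is at most $2\beta s+p\exp(-p/4)\le2\beta s+2$.
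\end{prevproof}

\section{Omitted Proof from Section~\ref{sec:main}}\label{app:cable}

\begin{prevproof}{Lemma}{lem:cable}
Count two parallel edges as a cycle of length $2$. We first show that a graph on $k$ vertices with no cycle of length at most $2h$ has at most $k(1+k^{1/h})\le2Q$ edges. If it had more, repeatedly deleting vertices of degree at most $1+k^{1/h}$ would leave a nonempty subgraph with larger minimum degree. From any vertex of that subgraph there would be more than $k$ non-backtracking walks of length $h$. Two of them would end at the same vertex, giving a cycle of length at most $2h$.

Greedily choose a maximal subgraph with no cycle of length at most $2h$, remove its edges, and do this $\ell B^2$ times in all. At most $2\ell B^2Q$ edges are removed, so some edge remains. By maximality, its endpoints are joined in each removed subgraph by a simple path of length at most $2h-1=\ell$. These $\ell B^2$ paths are edge-disjoint, and at least $B^2$ of them have the same length.
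\end{prevproof}

\end{document}
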